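# The blind spot of geometric hypergraphs in line clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Points sampled near two intersecting lines can be clustered through the hypergraph of triples whose total least squares residual is at most $t$. We ask how much label information this hypergraph retains. We use the model of Alaluusua, Avrachenkov, Vinay Kumar and Leskelä, with $N$ points, noise level $\sigma\ll N^{-1/\rho}$, and a regular latent law with mass exponent $\rho$ at the intersection. For $\sigma\sqrt{\log N}\ll t\ll1$, exact recovery from the hypergraph is possible when $t\ll N^{-1/\rho}$ and impossible, for every estimator, when $t\asymp N^{-1/\rho}$. For the power-law latent density, we determine all thresholds in this range that permit exact recovery. Recovery becomes possible again at larger thresholds if and only if $\rho>\sqrt2-1$, or $\rho>\sqrt6-2$ when the lines are perpendicular. We also show that noise can help. At $t=N^{-1/\rho}$, exact recovery is impossible without noise and possible when $\sigma=t(\log N)^{-1/4}$.

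## 1 Introduction

A common approach to subspace clustering replaces the data by a hypergraph and then searches for communities. For two lines in the plane, a triple becomes a hyperedge when it is collinear up to a tolerance $t$. Alaluusua, Avrachenkov, Vinay Kumar and Leskelä [1] proved that a spectral method on this hypergraph recovers every label when $t$ lies in a certain window. Their lower bound concerns the original coordinates, so it does not say how far the window can be widened.

We prove lower bounds for the hypergraph itself. Around the intersection there is a *blind spot*, a disk inside which a point can move from one line to the other without changing any hyperedge. The radius of this disk is not monotone in $t$. As a result, the set of thresholds that permit exact recovery can consist of two separate windows.

### 1.1 Statistical model

Let unit vectors $v_1,v_2\in\mathbb R^2$ span lines $L_1,L_2$ and form a fixed angle $\alpha\in(0,\pi)$. Fix a symmetric, compactly supported probability measure $\nu$ on $\mathbb R$. The Gaussian line mixture model of [1] is
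$$X_i=V_iv_{Z_i}+\sigma Y_i,\qquad i=1,\dots,N,$$
where $Z_i$ is uniform on $\{1,2\}$, $V_i\sim\nu$, $Y_i\sim N(0,I_2)$, and all these variables are independent. We allow $\sigma=0$. The following conditions are those of [1], with a common exponent $\rho\in(0,1]$.

**Assumption 1** (Mass at the intersection). There is $c>0$ such that $\nu([-u,u])\ge cu^\rho$ for all small $u>0$.

**Assumption 2** (Upper regularity). There is $C<\infty$ such that $\nu(I)\le C|I|^\rho$ for all intervals $I$.

**Example 1.** Both assumptions hold for the power law $\nu_\rho(du)=\frac\rho2|u|^{\rho-1}1\{|u|\le1\}\,du$, which is the example given in [1].

The total least squares (TLS) residual of three points is
$$F(x_1,x_2,x_3)=\min_{\text{lines }L}\Big(\sum_{i=1}^3\operatorname{dist}(x_i,L)^2\Big)^{1/2}.$$
The *TLS hypergraph* $H_t$ has vertex set $[N]$, and its hyperedges are the triples with $F(X_i,X_j,X_k)\le t$. Both $\sigma$ and $t$ depend on $N$. Most of our results concern the regime
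$$\sigma\sqrt{\log N}\ll t\ll1.\tag{1.1}$$

### 1.2 Related work

Higher-order affinities for clustering lines and flats were developed in [3, 5]. The closest work is [1]. Its Theorem 1 states that, under Assumption 1, every estimator based on $X_1,\dots,X_N$ misclassifies at least $cN(\sigma\wedge1)^\rho$ points in expectation for large $N$. This is the only result of [1] that our proofs use. Its Theorem 2(i) states that, under Assumption 2, spectral clustering of $H_t$ achieves exact recovery when
$$\sigma\sqrt{\log N}\ll t\ll(N\log N)^{-1/\rho}.\tag{1.2}$$

Impossibility results are known for subspace clustering from sampled similarities [4] and for geometric block models [2, 10]. In those models the observations remain random given the latent variables, whereas $H_t$ is a function of the points. Fernandez and Zhu [8] show that a large cluster separation can prevent exact recovery in a sparse geometric graph by creating isolated vertices. Our hypergraph is dense under (1.1), so the obstruction is different.

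Our lower bound starts from an observation used in ordinal embedding. Ellenberg and Jain [7] count nearly tied comparisons to show that some point of a random sample can move by about $N^{-2}$ without changing any comparison. Related questions arise for order types [6] and paired comparisons [11]. Here a plain count of near ties is insufficient, because they occur in large clusters. Accounting for these clusters produces the critical exponents.

We also use two standard ideas from community detection: reducing a lower bound to a single label [13], and refining a rough partition by local votes [9]. The benefit of noise before quantization is known as dithering [12].

### 1.3 Contributions

1. Under Assumptions 1 and 2 and (1.1), no estimator based on $H_t$ achieves exact recovery at $t\asymp N^{-1/\rho}$, while a majority vote succeeds for $t\ll N^{-1/\rho}$. Thus the logarithm at the upper end of (1.2) can be removed, and this window extends no further.

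2. For $\nu=\nu_\rho$ and under (1.1), we give a necessary and sufficient condition for exact recovery. When $\sigma\ll N^{-1/\rho}$, a second window exists precisely if $\rho$ exceeds an explicit critical value. A polynomial-time algorithm succeeds throughout that window.

3. Under Assumption 2 and $\sigma\ll N^{-1/\rho}$, the majority vote also succeeds for $\sigma\ll t\ll\sigma\sqrt{\log N}$. This shows that the factor $\sqrt{\log N}$ in (1.1) is needed for our lower bound. It also closes the polylogarithmic gap in the noise level in [1], using only the hypergraph.

We do not treat $t\lesssim\sigma$, constant $t$, or the boundary case $t\asymp\sigma\sqrt{\log N}\gtrsim N^{-1/\rho}$. Our positive results use algorithms other than the spectral method of [1].

**Notation.** We write $a\ll b$ for $a=o(b)$, $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ when $a\lesssim b\lesssim a$. Minimum and maximum are denoted by $\wedge$ and $\vee$. A *dyadic* number is an integer power of $2$. The communities are $\mathcal C_z=\{i:Z_i=z\}$.

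Section 2 states the lower bound. Section 3 presents the algorithms and the recovery thresholds. The proofs are in Section 4, and the appendices collect concentration and geometric estimates.

## 2 Information-theoretic bounds

Let $\mathrm{Ham}^*=\mathrm{Ham}\wedge(N-\mathrm{Ham})$ be the Hamming distance up to a swap of labels. As in [1], an estimator $\hat Z$ achieves *exact recovery* if $\mathbb E\,\mathrm{Ham}^*(\hat Z,Z)\to0$. Define
$$\mathcal R_N=\min_{\hat Z}\mathbb E\,\mathrm{Ham}^*(\hat Z(H_t),Z).$$
The minimum is over all functions of the hypergraph, which may depend on every model parameter.

Set $\gamma=1$ if $\alpha\ne\pi/2$ and $\gamma=2$ if $\alpha=\pi/2$. Define
$$n=Nt^\rho,\qquad r_N=\frac{t}{1+n^2\,(n^{1/\gamma}\wedge t^{-1})^\rho}.$$

**Theorem 1.** Assume (1.1), and suppose that either

(i) $\nu$ satisfies Assumptions 1 and 2, and $t\lesssim N^{-1/\rho}$; or

(ii) $\nu=\nu_\rho$.

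Then $\mathcal R_N\gtrsim N(\sigma+r_N)^\rho$.

Informally, $r_N$ is the radius of the blind spot. Each pair $j,k$ tests a third point against the curve $F(\cdot,X_j,X_k)=t$. This curve passes near the origin only if $j$ and $k$ lie on different lines and the nearer one, say $j$, is at distance of order $t$. There are about $n$ choices of $j$, and about $nA^\rho$ choices of $k$ within distance $At$. More distant choices of $k$ matter only if $|V_j|$ is within $O(tA^{-\gamma})$ of $\sqrt2\,t/\sin\alpha$. When $A\gg n^{1/\gamma}$, the sample usually contains no such $j$.

## 3 Algorithms

Both algorithms below run in polynomial time and access the data only through $H_t$. Let $W_{kl}$ be the number of hyperedges containing $k$ and $l$, and let
$$O_k=\{l\ne k:W_{kl}<N/4\}.$$
Ties and degenerate cases are resolved arbitrarily.

### 3.1 Majority vote

The *cost* of a bipartition is the number of hyperedges meeting both parts plus the number of non-hyperedge triples inside a part.

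**Algorithm 1** (Majority vote). *Input:* $H_t$.

1. Among the bipartitions $(O_k,[N]\setminus O_k)$, $k\in[N]$, choose one of minimum cost.
2. Repeat the following $\lceil\log_2N\rceil$ times. Simultaneously move each vertex $i$ to the part containing more pairs that form a hyperedge with $i$.

**Theorem 2.** Let $\nu$ satisfy Assumption 2. If
$$\sigma\ll N^{-1/\rho}\qquad\text{and}\qquad\sigma\ll t\ll N^{-1/\rho}\vee\sigma\sqrt{\log N},$$
then Algorithm 1 achieves exact recovery.

Since $r_N\asymp t$ when $t\lesssim N^{-1/\rho}$, Theorems 1 and 2 give the following.

**Corollary 1.** Let $\nu$ satisfy Assumptions 1 and 2.

(i) If (1.1) holds and $t\lesssim N^{-1/\rho}$, then exact recovery from $H_t$ is possible if and only if $t\ll N^{-1/\rho}$.

(ii) For $t=N^{-1/\rho}$, exact recovery from $H_t$ is impossible when $\sigma=0$ and possible when $\sigma=t(\log N)^{-1/4}$.

### 3.2 Peeling method

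For large thresholds, we first label the vertices at distance at least of order $t$ from the intersection. We then work inwards, using two families of test curves that are nearly parallel to the two lines.

**Algorithm 2** (Peeling). *Input:* $H_t$, a scale $A$, and a constant $c_0$.

1. Let $P_2$ be the largest set $O_k$ with $k\in[N]$. Let $P_1$ be the largest set $O_k$ with $k\in P_2$.
2. For $z=1,2$, let $J_z$ consist of the vertices that form a non-hyperedge triple with two vertices of $P_{3-z}$. Give them label $z$. Put $B=[N]\setminus(J_1\cup J_2)$.
3. For $k\in J_z$, let $m_k$ be the median over $j\in J_{3-z}$ of the number of $j'\in J_{3-z}$ for which $\{j,j',k\}$ is a hyperedge. Let $p_z$ maximize $m_k$ over $J_z$, and put
$$K_z=\{k\in J_z:c_0\le Am_k/N\le1/c_0\}.$$
4. Let $S_z(i)$ be the binary vector, indexed by $(j,k)\in J_z\times K_{3-z}$, that records whether $\{i,j,k\}$ is a hyperedge. Set $\theta_z=S_z(p_{3-z})$.
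5. While unlabeled vertices remain, choose an unlabeled $i$ and a label $z$ maximizing $\|S_z(i)-\theta_z\|_1$. Give $i$ label $z$ and replace $\theta_{3-z}$ by $S_{3-z}(i)$.

**Theorem 3.** Let $\nu=\nu_\rho$, and assume (1.1) and $\sigma\ll N^{-1/\rho}\ll t$. Run Algorithm 2 with
$$A=(n/\log^2n)^{1/\gamma}\wedge(2t)^{-1}$$
and a sufficiently small constant $c_0=c_0(\alpha,\rho)>0$. Then
$$\mathbb E\,\mathrm{Ham}^*(\hat Z,Z)\lesssim1+Nr_N^\rho\log^2n.$$
If also $r_N\ll N^{-1/\rho}$, then Algorithm 2 achieves exact recovery.

In this setting, Theorem 1 therefore gives the optimal number of errors up to a factor $\log^2n$ whenever $Nr_N^\rho\gtrsim1$.

### 3.3 Recovery thresholds for the power law

Let $\rho_c=\sqrt{\gamma^2+\gamma}-\gamma$. Thus $\rho_c=\sqrt2-1$ for $\alpha\ne\pi/2$, and $\rho_c=\sqrt6-2$ for $\alpha=\pi/2$.

**Corollary 2.** Let $\nu=\nu_\rho$ and assume (1.1). Exact recovery from $H_t$ is possible if and only if $\sigma+r_N\ll N^{-1/\rho}$. For $\sigma\ll N^{-1/\rho}$, this gives the following table.

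| | $t\ll N^{-1/\rho}$ | $t\asymp N^{-1/\rho}$ | $t\gg N^{-1/\rho}$ |
|---|---|---|---|
| $\rho\le\rho_c$ | possible | impossible | impossible |
| $\rho_c<\rho<\frac12$ | possible | impossible | possible iff $t\ll N^{-\frac{1-2\rho}{\rho(1-\rho)}}$ |
| $\rho\ge\frac12$ | possible | impossible | possible |

## 4 Proofs

We measure lengths in units of $t$. Put
$$T=1/t,\quad\bar\sigma=\sigma/t,\quad U_i=V_i/t,\quad e_i=\bar\sigma Y_i,\quad x_i=U_iv_{Z_i}+e_i,\quad s=\sin\alpha.$$
A triple is a hyperedge exactly when $F(x_i,x_j,x_k)\le1$. Its *latent residual* is the value of $F$ with the noise vectors removed. Constants depend only on $\alpha$ and $\nu$ unless indicated, and $N$ is sufficiently large. Every statement remains true with the two lines exchanged.

We repeatedly use that $F$ is 1-Lipschitz in each point (Lemma B.1). The event $\mathcal G$, which has probability $1-O(N^{-3})$, is defined in Lemma A.1.

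### 4.1 Information-theoretic analysis

#### 4.1.1 Lower bound for Bayes risk

Call a pair $\{j,k\}$ *$\epsilon$-critical* if $|F(0,x_j,x_k)-1|\le\epsilon$. Let $\mathcal B_\epsilon$ be the event that $\{2,\dots,N\}$ contains no such pair.

**Lemma 4.1.** For every $\epsilon>0$,
$$\mathcal R_N\ge\frac{N-1}4\,\mathbb P(\mathcal B_\epsilon)\,\mathbb P(|U_1|+|e_1|\le\epsilon).$$

*Proof.* Call a pair $\{i,l\}$ wrong if exactly one of $Z_i=Z_l$ and $\hat Z_i=\hat Z_l$ holds. If $\mathrm{Ham}(\hat Z,Z)=d$, there are $d(N-d)$ wrong pairs, and $\mathrm{Ham}^*\ge d(N-d)/N$.

Let $E_i$ be the event that $|U_i|+|e_i|\le\epsilon$ and no pair avoiding $i$ is $\epsilon$-critical. Flip $Z_i$ and keep all other latent variables fixed. This map preserves the probability measure and the event $E_i$. On $E_i$ it also preserves $H_t$, by the Lipschitz property, so it changes whether $\{i,l\}$ is wrong. Hence each pair is wrong with probability at least $\mathbb P(E_1)/2$. Summing over pairs and using independence proves the claim. ∎

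#### 4.1.2 Proof of Theorem 1

The bound $\mathcal R_N\gtrsim N\sigma^\rho$ follows from [1, Theorem 1], since $H_t$ is a function of the points. We prove $\mathcal R_N\gtrsim Nr_N^\rho$.

Let $m=1\vee n$, fix a small $\delta>0$, and put $A'=(m/\delta)^{1/\gamma}$. In case (ii), set
$$\epsilon=\delta^2m^{-2}(m^{1/\gamma}\wedge T)^{-\rho}.$$
In case (i), $m$ is bounded and constants may depend on its bound. There we let $\epsilon\le\delta^2/m^2$ be a positive constant, chosen below. In both cases $t\epsilon\asymp r_N$ for fixed $\delta$.

If $\bar\sigma>\epsilon$, the claim follows from $\mathcal R_N\gtrsim N\sigma^\rho$. Assume therefore that $\bar\sigma\le\epsilon$. Then
$$\mathbb P(|U_1|+|e_1|\le\epsilon)\ge\mathbb P(|U_1|\le\epsilon/2)\,\mathbb P(|Y_1|\le1/2)\gtrsim(t\epsilon)^\rho.$$
By Lemma 4.1, it suffices to show that $\mathbb P(\mathcal B_\epsilon)\ge1/2$.

*Noise.* By (1.1), $\max_i|e_i|\le1/8$ with probability $1-o(1)$. Assumption 2 and a dyadic decomposition give $N\,\mathbb E[U_1^{-2};|U_1|\ge1/2]\lesssim n$. By Markov's inequality,
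$$|e_i|\le\delta|U_i|/m\quad\text{whenever }|U_i|\ge1/2,\tag{4.1}$$
except with probability $O(n\bar\sigma^2m^2/\delta^2)=O(\delta^2)$. We count critical pairs on these two events.

Order a critical pair so that $|U_j|\le|U_k|$. Put $\Phi=F(0,U_jv_{Z_j},U_kv_{Z_k})$ and $\zeta=\epsilon+|e_j|+|e_k|$. Then
$$|\Phi-1|\le\zeta\le1/2.\tag{4.2}$$
Thus $Z_j\ne Z_k$. We have $\Phi\le|U_j|$, and $\Phi\asymp|U_j|$ by (B.2). Hence $1/2\le|U_j|\le M$ for a constant $M$.

*Pairs with $|U_k|>A'$.* Lemma B.2(b) and (4.1) give
$$F(0,x_j,x_k)=s|U_j|/\sqrt2+O(\delta/m).$$
Such a pair requires a vertex $j$ with $\big|s|U_j|-\sqrt2\big|\le C\delta/m$. This condition does not involve $k$, so we take a union bound over $j$ alone. The probability is $O(\delta^\rho)$ in case (i) and $O(n\delta/m)=O(\delta)$ in case (ii).

*Pairs with $|U_k|\le A'$, case (ii).* Write $U_j=u$ and $U_k=qu$, where $1\le|q|\le2(A'\wedge T)$. By homogeneity, $\Phi=|u|F(0,v_1,qv_2)$, and the last factor is of order one. For fixed $q$ and $\zeta$, (4.2) therefore confines $u$ to a set of measure $O(\zeta)$.

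The density of $(u,q)$ is at most $t^{2\rho}|u|^{2\rho-1}|q|^{\rho-1}$. The variable $\zeta$ is independent of $(u,q)$ and has mean $O(\epsilon)$. The expected number of these pairs is thus at most
$$Cn^2(A'\wedge T)^\rho\epsilon\le C\delta.$$

*Pairs with $|U_k|\le A'$, case (i).* Here $A'$ is bounded. Write $U_j=u$ and $U_k=a$. In the notation of Lemma B.1, $3\Phi^4-\Sigma\Phi^2+D^2=0$. So (4.2) implies $|p(u)|\le C_\delta\zeta$, where
$$p(u)=3-\Sigma+D^2=(s^2a^2-2)u^2+2au\cos\alpha+(3-2a^2).$$
Since $2(s^2a^2-2)+s^2(3-2a^2)=3s^2-4\le-1$, some coefficient of $p$ has modulus at least $1/3$.

The set $\{u\in[-M,M]:|p(u)|\le C_\delta\zeta\}$ consists of at most two intervals. If one has length $\ell$, interpolation at its endpoints and midpoint bounds all coefficients of $p$ by $O_\delta(\zeta/\ell^2)$. Hence $\ell=O_\delta(\sqrt\zeta)$. By Assumption 2, the expected number of these pairs is $O_\delta(n^2\epsilon^{\rho/2})$. We choose $\epsilon$ so that it is at most $\delta$.

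In both cases $\mathbb P(\mathcal B_\epsilon^c)\le C\delta^\rho+o(1)$. Taking $\delta$ small completes the proof. ∎

### 4.2 Analysis of the majority vote

Assume the hypotheses of Theorem 2. They imply $\bar\sigma\to0$, $T\ge N/\sqrt{\log N}$ and $n\le\sqrt{\log N}$.

#### 4.2.1 Bounds on hyperedge probabilities

Let $q_z(x)$ be the probability that $x$ forms a hyperedge with two independent points of community $z$. The *margin* of vertex $i$ is
$$g_i=q_{Z_i}(x_i)-q_{3-Z_i}(x_i).$$

**Lemma 4.2.** There is a constant $C_0$ such that the following hold uniformly for $|Y_i|\le3\sqrt{\log N}$.

(a) If $|U_i|\ge C_0(1+|e_i|)^{1/\rho}$, then $g_i\gtrsim1/(1+|e_i|)$.

(b) Suppose that $\sigma>0$ and $\bar\sigma^{-2}\ll\log N$. If $|U_i|<C_0(1+|e_i|)^{1/\rho}$, $|Y_i|\le(\log N)^{1/4}$ and $s|U_i|\ge\bar\sigma(1+2|Y_i|)$, then $g_i\ge N^{-o(1)}$.

*Proof.* Let $y$ and $y'$ be the distances from $x_i$ to its own line and to the other line. Then $y\le|e_i|$ and $y'\ge s|U_i|-|e_i|$. Write the two random points as $TVv_z+e$ and $TV'v_z+e'$.

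(a) First let $z=Z_i$, and let $TV_0v_z$ be the projection of $x_i$ onto $L_z$. By (B.1),
$$F(x_i,TVv_z,TV'v_z)\le\sqrt2\,y\,|V-V'|/|V-V_0|.$$
By Assumption 2, the set $\{v\in\operatorname{supp}\nu:|v-V_0|\ge c\}$ has mass at least $1/2$ for a constant $c>0$. Cut it into $O(1/\zeta)$ pieces of diameter at most $\zeta=c'/(1+y)$. By Cauchy–Schwarz, $V$ and $V'$ fall in a common piece with probability $\gtrsim\zeta$. For small $c'$, the displayed residual is then at most $1/3$. If also $|e|,|e'|\le1/3$, the triple is a hyperedge. Hence $q_z(x_i)\gtrsim1/(1+y)$.

For $z\ne Z_i$, (B.1) gives $F(x_i,TVv_z,TV'v_z)\gtrsim y'|V-V'|$. A hyperedge therefore requires $|V-V'|\lesssim(1+|e|+|e'|)/y'$, and Assumption 2 yields $q_z(x_i)\lesssim(y')^{-\rho}$. For large $C_0$, this is at most half the preceding lower bound.

(b) Let $x$ be a point with $|x|\le N^{o(1)}$ at distance $d$ from $L_z$. Let $\bar\sigma G_1$ and $\bar\sigma G_2$ be the components of $e$ and $e'$ normal to $L_z$. Put $\omega^2=(V-V')^2+V^2+V'^2$. Outside an event of probability $O(N^{-\rho/3})$, we have $\omega\ge T^{-1/2}$ and $|e|,|e'|\le3\sqrt{\log N}$. In the notation of Lemma B.1, then,
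$$D=T\,|d(V'-V)-\bar\sigma G_1V'+\bar\sigma G_2V|+O(N^{o(1)}),\qquad\sqrt\Sigma=T\omega+O(N^{o(1)}).$$
By (B.1), the residual equals $|\beta d+\varsigma G|+O(N^{-1/2+o(1)})$, where
$$\beta=|V-V'|/\omega\le\sqrt{2/3},\qquad\varsigma=\bar\sigma\sqrt{1-\beta^2}\asymp\bar\sigma,$$
and $G$ is standard normal given $V,V'$. The density of $\varsigma G$ is at most $N^{o(1)}$. Consequently,
$$q_z(x)=\mathbb E\,\psi(\beta d)+O(N^{-\rho/3}),\qquad\psi(b)=\mathbb P(|b+\varsigma G|\le1\mid V,V').$$
With $\varphi$ the standard normal density,
$$-\psi'(b)=\varsigma^{-1}\varphi\big((1-b)/\varsigma\big)\big(1-e^{-2b/\varsigma^2}\big)\ge0\qquad(b\ge0).$$

Our hypotheses give $y'\ge y+\bar\sigma$. Fix $\beta_0>0$ with $\mathbb P(\beta\ge\beta_0)>0$. Suppose that $\beta\ge\beta_0$ and $\beta(y+\bar\sigma/2)\le b\le\beta(y+\bar\sigma)$. Then $b/\varsigma^2\to\infty$, and
$$(1-b)^2/\varsigma^2\lesssim\bar\sigma^{-2}+(1+|Y_i|)^2\ll\log N.$$
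Integrating $-\psi'$ over this interval gives $\mathbb E[\psi(\beta y)-\psi(\beta y')]\ge N^{-o(1)}$. This dominates the error $O(N^{-\rho/3})$. ∎

#### 4.2.2 Proof of Theorem 2

*Initial partition.* Work on $\mathcal G$. By Lemma A.2, the true partition has cost $o(N^3)$. The same lemma shows that some $O_k$ differs from a community in $o(N)$ vertices, so the selected partition also has cost $o(N^3)$.

The two partitions therefore disagree, for only $o(N^3)$ triples, on whether the triple lies inside a part. It follows that each community has all but $o(N)$ of its vertices in one selected part, and that these two parts are different. Step 1 thus makes $o(N)$ errors.

*Votes.* Apply the bounded differences inequality conditionally on $x_i$. With probability $1-O(N^{-3})$, for all $i$ and $z$, the number of pairs in $\mathcal C_z$ forming a hyperedge with $i$ is
$$\tfrac14\tbinom{N-1}2q_z(x_i)+O(N^{5/3}).$$
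Suppose the current partition has at most $\epsilon N$ errors, where $\epsilon\ge N^{-\rho/3}$. These errors change each count by at most $\epsilon N^2$. So the next vote is correct for every $i$ with $g_i>C\epsilon$.

By (A.2), at most $N^{1-\rho/3}/2$ vertices have $|U_i|<\sqrt T$. By Lemma 4.2(a), any other vertex can be mislabeled only if $1+|e_i|\ge c/\epsilon$. By (A.1), there are $O(\epsilon^2N)$ such vertices. For small $\epsilon$, the new error fraction is therefore at most $(\epsilon/2)\vee N^{-\rho/3}$. In particular, the last vote is correct whenever $g_i>CN^{-\rho/3}$.

*Remaining errors.* By Lemma 4.2(a), the final errors all satisfy $|U_i|<C_0(1+|e_i|)^{1/\rho}$. The expected number of such vertices is $O(n)$. This proves the theorem when $t\ll N^{-1/\rho}$.

By passing to subsequences, it remains to treat $t\ll\sigma\sqrt{\log N}$, where Lemma 4.2(b) applies. An error then also requires $|Y_i|>(\log N)^{1/4}$ or $s|U_i|<\bar\sigma(1+2|Y_i|)$. By Assumption 2, the expected number of such vertices is at most
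$$Cn\,\mathbb E\big[1+|Y_1|;\,|Y_1|>(\log N)^{1/4}\big]+CN\sigma^\rho=o(1).$$
The excluded events contribute $O(N^{-2})$. ∎

### 4.3 Analysis of the peeling method

Assume the hypotheses of Theorem 3, and put $\kappa=n^2A^\rho$. Then
$$n\to\infty,\quad A\to\infty,\quad A^\gamma\le n/\log^2n,\quad N/A\gg\log N,\quad\bar\sigma\ll n^{-1/\rho}\le1/n.$$
On $\mathcal G$ we have $\max_i|e_i|=o(1)$.

#### 4.3.1 The reference sets

**Lemma 4.3.** There is a constant $M_0\ge2/s$ such that the following hold on $\mathcal G$, up to a swap of labels.

(a) $\{i\in\mathcal C_z:s|U_i|\ge4/3\}\subset J_z\subset\{i\in\mathcal C_z:|U_i|\ge1/2\}$.

(b) $\{k\in\mathcal C_z:A\le|U_k|\le2A\}\subset K_z\subset\{k\in\mathcal C_z:A/M_0\le|U_k|\le M_0A\}$.

(c) If $\mathcal C_z$ has a vertex with $4/3\le s|U_i|\le2$, then $|U_{p_z}|\le M_0$.

*Proof.* By Lemma A.2, every $O_k$ lies in the community opposite to $k$, and $|O_k|=N/2-o(N)$ for all but $o(N)$ vertices $k$. Thus, up to a swap, $P_z\subset\mathcal C_z$ and $|\mathcal C_z\setminus P_z|=o(N)$.

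(a) A vertex that lies in $\mathcal C_{3-z}$ or has $|U_i|<1/2$ forms a hyperedge with every pair from $P_{3-z}$. This gives the second inclusion.

The set $P_{3-z}$ contains vertices with coordinates $a=(1-o(1))T$ and $b=-(1-o(1))T$. By (B.1), their squared latent residual with $uv_z$ is at least
$$\frac{s^2u^2(a-b)^2}{(a-b)^2+(|a|+|u|)^2+(|b|+|u|)^2}.$$
This expression increases with $|u|$ and equals $32/27+o(1)$ at $s|u|=4/3$. The first inclusion follows.

(b), (c) Let $k\in J_z$. A fraction $3/4+o(1)$ of the vertices $j\in J_{3-z}$ have $|V_j|\ge4^{-1/\rho}$. For these $j$ and any $j'\in\mathcal C_{3-z}$, (B.2) shows that the latent residual of $\{j,j',k\}$ has order $|U_k||V_j-V_{j'}|$. So $|V_j-V_{j'}|\le c/|U_k|$ is sufficient for a hyperedge, and $|V_j-V_{j'}|\le C/|U_k|$ is necessary.

Both intervals have $\nu_\rho$-mass of order $1/|U_k|$. For small $c$, the first stays away from zero, so all its vertices $j'$ belong to $J_{3-z}$. By (A.2),
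$$cN/|U_k|-C\log N\le m_k\le CN/|U_k|+C\log N.$$
Since $N/A\gg\log N$, both claims follow. ∎

#### 4.3.2 Concentration of the test curves

By (B.2), we can fix $M\ge M_0+5/s$ such that
$$F(0,uv_1,av_2)\ge M_0+3\quad\text{whenever }|u|,|a|\ge M.\tag{4.3}$$
Define
$$J^*=\{j\in\mathcal C_1:\tfrac12\le|U_j|\le M,\ |e_j|\le n^{-1/2}\},\qquad K^*=\{k\in\mathcal C_2:|U_k|\in\mathcal A,\ |e_k|\le n^{-1/2}\},$$
where $\mathcal A$ is either $[A,2A]$ or $[A/M_0,M_0A]$. With $\tau$ as in Lemma B.2, put $\tau_{jk}=\tau(U_j,1/U_k;e_j,e_k)$. Thus $|\tau_{jk}|=F(0,x_j,x_k)$.

For $0<\xi\le2$, let $I$ be one of the sets
$$(1,1+\xi],\qquad[-1-\xi,-1),\qquad\{y:\big||y|-1\big|\le\xi\}.$$
Let $Q$ be the number of pairs $(j,k)\in J^*\times K^*$ with $\tau_{jk}\in I$. Call $\xi$ *regular* if
$$\kappa\xi/C_1\le Q\le C_1\kappa\xi$$
for all choices of $\mathcal A$ and $I$, and also with the communities exchanged.

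**Lemma 4.4.** For a suitable constant $C_1\ge1$, uniformly in $\xi\in(0,2]$,
$$\mathbb P(\xi\text{ is not regular})\lesssim\frac1{\kappa\xi}+\frac1{nA^\rho}.$$

*Proof.* Fix one of the finitely many choices. Except with probability $O(e^{-cn})$, we have $|J^*|\asymp n$ and $|K^*|\asymp nA^\rho$. Condition on index sets of these sizes. The variables $U_j,e_j,U_k,e_k$ remain independent. The density of $U_j$ is of order one on its range, and the density of $1/U_k$ is $O(A)$.

By Lemma B.2(b), $\tau_{jk}=sU_j/\sqrt2+o(1)$, with derivative $s/\sqrt2+o(1)$ in $U_j$. As $U_j$ varies, $\tau_{jk}$ covers $[-3,-1]\cup[1,3]$. Hence
$$\mathbb P(\tau_{jk}\in I\mid U_k,e_k)\asymp\xi.\tag{4.4}$$
Lemma B.2(c) applies because $n^{-1/2}\ll A^{1-\gamma}$. It gives
$$\pi_j:=\mathbb P(\tau_{jk}\in I\mid U_j,e_j)\lesssim A\cdot\xi A^{\gamma-1}\le\xi n/\log^2n.$$
The $\pi_j$ are independent, and their sum has mean of order $n\xi$ by (4.4). By the Chernoff bound, the sum is within a factor two of its mean, except with probability $2e^{-c\log^2n}$. On that event,
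$$\bar Q:=\mathbb E[Q\mid(U_j,e_j)_{j\in J^*}]=|K^*|\sum_j\pi_j\asymp\kappa\xi.$$

Given the variables indexed by $J^*$, the contributions of different $k$ to $Q$ are independent. Given $(U_k,e_k)$ instead, the contribution of $k$ is binomial with mean $O(n\xi)$, so its second moment is $O(n\xi+n^2\xi^2)$. Therefore
$$\mathbb E(Q-\bar Q)^2\lesssim nA^\rho(n\xi+n^2\xi^2).$$
Chebyshev's inequality gives the stated bound. The exponential terms are absorbed because $nA^\rho\le n^2$. ∎

#### 4.3.3 Correctness down to a given radius

Fix $\eta>0$. For $0<R\le1$, write $\bar u_i=|U_i|\vee R$. Let $\mathcal E(R)$ be the event that the following four conditions hold.

- **(E1)** Each community has a vertex with $4/3\le s|U_i|\le2$. Moreover, $|e_i|\le n^{-1/2}$ whenever $|U_i|\le M_0A$.
- **(E2)** Every dyadic $\xi\in[\eta R,2]$ is regular.
- **(E3)** $|e_i|\le\eta\bar u_i$ for all $i$.
- **(E4)** For every dyadic $\xi\in[R,3/s]$, each community has a vertex with $\xi<|U_i|\le\xi/\sqrt\eta$.

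**Lemma 4.5.** Let $\eta$ be a sufficiently small constant. For all large $N$ and all $R\in(0,1]$, on $\mathcal G\cap\mathcal E(R)$, Algorithm 2 correctly labels every vertex with $|U_i|\ge R$.

*Proof.* Let $S_z^0$ be the vector $S_z$ that a point at the origin would have. Put $d_z(i)=\|S_z(i)-S_z^0\|_1/\kappa$ and $\Gamma=4C_1/s$. We first show that
$$\begin{aligned}
d_{3-Z_i}(i)&\le\Gamma\eta\bar u_i&&\text{for }i\in B\cup\{p_1,p_2\},\\
d_{Z_i}(i)&\le\Gamma\bar u_i&&\text{for }i\in B,\\
d_{Z_i}(i)&\ge|U_i|/\Gamma&&\text{for }i\in B\text{ with }|U_i|\ge R.
\end{aligned}\tag{4.5}$$
By symmetry it suffices to consider $d_1$. All vertices concerned have $|x_i|\le M_0+1$. By (4.3), pairs $(j,k)\in J_1\times K_2$ with $|U_j|>M$ give a zero entry in both vectors.

The other pairs lie in $J^*\times K^*$ with $\mathcal A=[A/M_0,M_0A]$. For them, Lemma B.2(a) gives
$$F(x_i,x_j,x_k)=|\tau_{jk}-\Delta_{jk}|,\qquad\Delta_{jk}=h(x_i)/\sqrt2+O(\bar u_i/A).$$
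The two entries can differ only if $\big||\tau_{jk}|-1\big|\le|\Delta_{jk}|$.

If $Z_i=2$, then (E3) gives $|\Delta_{jk}|\le\eta\bar u_i$. Rounding $\eta\bar u_i$ up to a dyadic number and using (E2) proves the first bound.

If $Z_i=1$ and $i\in B$, then $|\Delta_{jk}-sU_i/\sqrt2|\le\eta\bar u_i$. For $\eta\le s/5$, this gives $|\Delta_{jk}|\le s\bar u_i\le4/3$, and the second bound follows in the same way.

Suppose in addition that $U_i\ge R$. Then $sU_i/2\le\Delta_{jk}\le4/3$. Consider a pair in $J^*\times K^*$, now with $\mathcal A=[A,2A]$, for which $\tau_{jk}\in(1,1+sU_i/2]$. It satisfies $sU_j\ge\sqrt2-o(1)>4/3$, so it belongs to $J_1\times K_2$. It forms a hyperedge with $x_i$ but not with the origin. Rounding $sU_i/2$ down to a dyadic number proves the third bound. The case $U_i\le-R$ is symmetric.

Now consider an iteration of Step 5, and let $u^*$ be the largest value of $|U_i|$ among the unlabeled vertices. We prove by induction that, as long as $u^*\ge R$, the iteration correctly labels a vertex with
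$$\bar u_i\ge u^*/(2\Gamma^2).\tag{4.6}$$

Fix $z$. Let $p$ be the vertex most recently given label $z$ in Step 5, or $p=p_z$ if there is none. Then $p\in\mathcal C_z$ and $\theta_{3-z}=S_{3-z}(p)$. We claim that $|U_p|\le u^*/(8\Gamma^2\eta)$. Otherwise (E4) provides $i\in\mathcal C_z$ with
$$u^*<|U_i|\le2u^*/\sqrt\eta<16\Gamma^2\sqrt\eta\,|U_p|.$$
Since $|U_p|\le M_0$, for small $\eta$ the right side is less than both $1/2$ and $|U_p|/(2\Gamma^2)$. Thus $i\in B$ and $i\ne p$. Since $|U_i|>u^*$, vertex $i$ has already received label $z$, and so $p$ was labeled after $i$. Applying (4.6) to the iteration that labeled $i$ gives $|U_i|\ge|U_p|/(2\Gamma^2)$. This contradiction proves the claim.

By the claim and (4.5), $\|\theta_z-S_z^0\|_1/\kappa\le u^*/(8\Gamma)$ for both $z$. Divide the scores in Step 5 by $\kappa$. The vertex attaining $u^*$, with its correct label, has score at least $7u^*/(8\Gamma)$. Every incorrect choice has score at most
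$$\Gamma\eta u^*+u^*/(8\Gamma)\le u^*/(4\Gamma).$$
The chosen label is therefore correct. The chosen vertex satisfies $\Gamma\bar u_i+u^*/(8\Gamma)\ge7u^*/(8\Gamma)$, which implies (4.6). ∎

#### 4.3.4 Proof of Theorem 3

We first bound $\mathbb P(\mathcal E(R)^c)$, with constants independent of $\eta$ and $R$.

- Since $\bar\sigma\le1/n$, (E1) fails with probability $O(n^2e^{-cn})$.
- Lemma 4.4 and a union bound over dyadic scales control (E2).
- By Markov's inequality for $|e_i|^4$, (E3) fails with probability at most $C(\bar\sigma/\eta)^4N\,\mathbb E\bar u_1^{-4}\lesssim(\bar\sigma/\eta)^4nR^{\rho-4}$.
- At scale $\xi$, (E4) fails with probability at most $2\exp(-n\xi^\rho\eta^{-\rho/2}/4)\lesssim\eta^\rho/(n\xi^\rho)^2$.

Put $\chi(R)=nR^\rho\,\mathbb P(\mathcal E(R)^c)$. These estimates give
$$\chi(R)\lesssim\frac{nR^{\rho-1}}{\eta\kappa}+\frac{R^\rho}{A^\rho}\log\frac4{\eta R}+\frac{n^2\bar\sigma^4R^{2\rho-4}}{\eta^4}+\frac{\eta^\rho}{nR^\rho}.\tag{4.7}$$

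Let $\lambda=n\kappa^{-\rho}$ and $\mu=\lambda\vee\eta^{\rho/2}$, and define $R_0$ by $nR_0^\rho=\mu$. Then $1/\kappa\le R_0\ll1$. Below, $R$ ranges over the $O(\log n)$ numbers $2^\ell R_0\le1$ with integer $\ell\ge0$.

Let $\mathcal N(u)=\#\{i:|U_i|\le u\}$, a binomial variable with mean $nu^\rho$. On $\mathcal G$, all errors lie in $B\subset\{i:s|U_i|<4/3\}$. Considering the largest $R$ for which $\mathcal E(R)$ fails, Lemma 4.5 yields
$$\mathrm{Ham}^*(\hat Z,Z)\le\mathcal N(R_0)+\sum_R\mathcal N(3R/s)\,1_{\mathcal E(R)^c}\qquad\text{on }\mathcal G.$$
For any event $E$, Cauchy–Schwarz gives $\mathbb E[\mathcal N1_E]\le\mathbb P(E)\,\mathbb E\mathcal N+\sqrt{\mathbb P(E)\operatorname{Var}\mathcal N}$. Hence
$$\mathbb E\,\mathrm{Ham}^*(\hat Z,Z)\lesssim\mu+\sum_R\Big(\chi(R)+\sqrt{\chi(R)}\Big)+N^{-2}.$$

We sum the four terms of (4.7) and their square roots, with $\eta$ fixed.

1. For $\rho<1$, the first term decreases geometrically from a value at most $\lambda/\eta$. For $\rho=1$, it is at most $1/(\eta n)$ at each scale and contributes $o(1)$.
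2. The second term contributes $o(1)$ because $A\to\infty$.
3. The third decreases geometrically from $\eta^{-4}\mu^{2-4/\rho}(\bar\sigma n^{1/\rho})^4=o(1)$.
4. The fourth decreases geometrically from a value at most $\eta^{\rho/2}$.

Thus, for every sufficiently small fixed $\eta$,
$$\mathbb E\,\mathrm{Ham}^*(\hat Z,Z)\lesssim\lambda/\eta+\sqrt{\lambda/\eta}+\eta^{\rho/4}+o(1).\tag{4.8}$$

For $n\ge1$, the definition of $r_N$ gives
$$Nr_N^\rho\asymp n^{1-2\rho-\rho^2/\gamma}\ \vee\ N^{1-2\rho}t^{\rho(1-\rho)}.\tag{4.9}$$
The quantity $\lambda$ has the order of the same maximum, with its first term multiplied by $(\log n)^{2\rho^2/\gamma}$. So $\lambda\lesssim Nr_N^\rho\log^2n$, and (4.8) proves the first claim.

If $Nr_N^\rho\to0$, the exponent of $n$ in (4.9) is negative, and therefore $\lambda\to0$. Letting $N\to\infty$ and then $\eta\to0$ in (4.8) proves exact recovery. ∎

### 4.4 Proof of Corollary 2

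Necessity follows from Theorem 1(ii). For sufficiency, note that $Nr_N^\rho\asymp n$ whenever $n$ is bounded. If $Nr_N^\rho\to0$, the sequence therefore splits into a part on which $n\to0$ and a part on which $n\to\infty$. Theorem 2 applies to the first part and Theorem 3 to the second.

The table follows from (4.9), because $1-2\rho-\rho^2/\gamma<0$ exactly when $\rho>\rho_c$. ∎

## A Concentration inequalities

In this appendix, $\nu$ satisfies Assumption 2.

**Lemma A.1.** There is an event $\mathcal G$ of probability $1-O(N^{-3})$ on which
$$\max_i|Y_i|\le3\sqrt{\log N},\qquad\sum_i|Y_i|^2\le3N,\tag{A.1}$$
and, for $z=1,2$ and every interval $I$,
$$\Big|\#\{i\in\mathcal C_z:V_i\in I\}-\tfrac12N\nu(I)\Big|\le C\Big(\sqrt{N\nu(I)\log N}+\log N\Big).\tag{A.2}$$

*Proof.* The bounds (A.1) follow from $\mathbb P(|Y_1|>y)=e^{-y^2/2}$ and the Chernoff bound for a chi-squared variable. For (A.2), apply Bernstein's inequality to the $O(N^2)$ intervals whose endpoints are $j/N$-quantiles of $\nu$. Since $\nu$ has no atoms, every interval lies, up to null sets, between two such intervals whose masses differ by at most $2/N$. ∎

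Call a vertex *quiet* if $|e_i|\le1/3$. Call it *typical* if it is quiet and $|U_i|\ge\sqrt T$.

**Lemma A.2.** Let $\sigma\ll t\ll1$. On $\mathcal G$, all but $o(N)$ vertices are typical, and the following hold uniformly.

(a) Any three quiet vertices of one community form a hyperedge. In particular, $W_{kl}\ge N/2-o(N)$ for quiet $k,l$ in one community.

(b) $W_{kl}=o(N)$ for typical $k,l$ in different communities.

*Proof.* The count of typical vertices follows from (A.1) and (A.2). Part (a) follows from the Lipschitz property of $F$.

For (b), suppose that a quiet vertex $i$ in the community of $l$ forms a hyperedge with $k$ and $l$. The latent residual is then at most $2$, and (B.2) gives $|V_i-V_l|\lesssim1/|U_k|\le\sqrt t$. By (A.2), there are $o(N)$ such vertices. The same argument applies to the community of $k$. ∎

## B Geometric analysis

**Lemma B.1.** The function $F$ is homogeneous of degree one and 1-Lipschitz in each argument. For three points, not all equal, let $D$ be twice the area of their triangle, and let $\Sigma$ be the sum of its squared side lengths. Then $3F^4-\Sigma F^2+D^2=0$, and
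$$F^2=\frac{2D^2}{\Sigma+\sqrt{\Sigma^2-12D^2}}\in\Big[\frac{D^2}\Sigma,\frac{2D^2}\Sigma\Big].\tag{B.1}$$
In particular,
$$F(uv_1,av_2,bv_2)\asymp\frac{|u|\,|a-b|}{|u|\vee|a|\vee|b|}.\tag{B.2}$$

*Proof.* Homogeneity is immediate, and $F$ is a minimum of 1-Lipschitz functions. Its square is the smaller eigenvalue of the centered scatter matrix of the three points. This matrix has trace $\Sigma/3$ and determinant $D^2/3$, which gives the quartic identity and (B.1). For (B.2), note that $D=s|u||a-b|$ and $\Sigma\asymp u^2+a^2+b^2$. ∎

Let $h(x)=\det(x,v_2)$, with the plane oriented so that $h(v_1)=s$. This is the signed distance from $x$ to $L_2$. The next lemma describes triples with one distant point.

**Lemma B.2.** For every $M\ge1$, there are $w_0>0$ and a smooth function $f$ such that
$$F(x,y,v_2/w+e)=|f(x,y,e,w)|$$
whenever $|x|,|y|\le M+1$, $|e|\le1$ and $0<|w|\le w_0$. For $|u|\le M$ and $|e'|\le1$, put $\tau(u,w;e',e)=f(0,uv_1+e',e,w)$. The following hold, with constants depending on $M$ and $\alpha$.

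(a) $f(x,y,e,w)-f(0,y,e,w)=-h(x)/\sqrt2+O(|w||x|)$.

(b) $\tau=su/\sqrt2+O(|w|^\gamma+|e'|+|w||e|)$, and $\partial_u\tau=s/\sqrt2+O(|w|)$.

(c) If $|u|\ge1/2$ and $|e|+|e'|\le w_0|w|^{\gamma-1}$, then $|\partial_w\tau|\gtrsim|w|^{\gamma-1}$.

*Proof.* Define the polynomials
$$\tilde D=h(y-x)+w\det(y-x,e-x),$$
$$\tilde\Sigma=w^2|y-x|^2+|v_2+w(e-x)|^2+|v_2+w(e-y)|^2.$$
Then $|\tilde D|=|w|D$ and $\tilde\Sigma=w^2\Sigma$. By (B.1), we may take
$$f=\sqrt2\,\tilde D\,\Big(\tilde\Sigma+\sqrt{\tilde\Sigma^2-12w^2\tilde D^2}\Big)^{-1/2}.$$
Since $\tilde\Sigma=2$ at $w=0$, this function is analytic for small $|w|$, including $w=0$, where it equals $h(y-x)/\sqrt2$. Its derivatives in $x$, $y$ and $e$ differ from their values at $w=0$ by $O(|w|)$. This proves (a), the derivative bound in (b), and
$$\tau(u,w;e',e)=\tau(u,w;0,0)+O(|e'|+|w||e|).$$

For $x=e=0$ and $y=uv_1$, we have $\tilde D=su$ and $\tilde\Sigma=2(1-uw\cos\alpha+u^2w^2)$. Expanding in powers of $w$ gives
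$$\tau(u,w;0,0)=\frac{su}{\sqrt2}\times\begin{cases}1+\frac12uw\cos\alpha+O(w^2),&\alpha\ne\pi/2,\\[2pt]1-\frac18u^2w^2+O(w^4),&\alpha=\pi/2.\end{cases}$$
This completes (b). Differentiating the series gives (c) for $e=e'=0$. Since $\partial_w\tau$ is Lipschitz in $(e',e)$, the general case follows after decreasing $w_0$. ∎

## References

[1] K. Alaluusua, K. Avrachenkov, B. R. Vinay Kumar, L. Leskelä. Consistent line clustering using geometric hypergraphs. arXiv:2505.24868, version of April 2026.

[2] E. Abbe, F. Baccelli, A. Sankararaman. Community detection on Euclidean random graphs. arXiv:1706.09942.

[3] S. Agarwal, J. Lim, L. Zelnik-Manor, P. Perona, D. Kriegman, S. Belongie. Beyond pairwise clustering. CVPR, 2005.

[4] K. Ahn, K. Lee, C. Suh. Information-theoretic limits of subspace clustering. ISIT, 2017.

[5] G. Chen, G. Lerman. Foundations of a multi-way spectral clustering framework for hybrid linear modeling. *Found. Comput. Math.* 9, 2009.

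[6] O. Devillers, P. Duchon, M. Glisse, X. Goaoc. On order types of random point sets. arXiv:1812.08525.

[7] J. S. Ellenberg, L. Jain. Convergence rates for ordinal embedding. arXiv:1904.12994.

[8] M. Fernandez V, Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304.

[9] C. Gao, Z. Ma, A. Y. Zhang, H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.* 18, 2017.

[10] J. Gaudio, X. Niu, E. Wei. Exact community recovery in the geometric SBM. arXiv:2307.11196.

[11] A. K. Massimino, M. A. Davenport. As you like it: localization via paired comparisons. arXiv:1802.10489.

[12] L. G. Roberts. Picture coding using pseudo-random noise. *IRE Trans. Inform. Theory* 8, 1962.

[13] A. Y. Zhang, H. H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44, 2016.
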